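# Two-source Extractors against Quantum Side Information in the Approximate Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-source extractors are known to tolerate quantum side information $C$ when the sources are exactly independent given $C$. We ask what it costs when the conditional mutual information $I=I(X:Y|C)$ is not zero. Our main result is that a surplus of entropy can pay for the dependence. Take any classical $(k_1,k_2,\varepsilon)$ two-source extractor with an $n_1$-bit first input and an $m$-bit output. If both conditional min-entropies exceed their thresholds by $g\ge 12\log(n_1/\varepsilon)$ bits, then the extractor is strong in its first input, with squared error at most $12\cdot 2^m\varepsilon+10\sqrt{2^m I\,(n_1-k_1)/g}$. The bound holds for all finite-dimensional $C$ and does not depend on the dimension. For the extractor of Dodis et al., we show that each bit of dependence costs at most two bits of output entropy, up to a term that is exponentially small above the usual entropy threshold. The factor two is optimal.

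## 1 Introduction

A two-source extractor turns two weak sources of randomness into a nearly uniform string. It needs no seed, but it relies on the sources being independent. When an adversary holds side information $C$, the natural form of this assumption is the Markov condition $I(X:Y|C)=0$. A physical device can hardly be expected to satisfy an exact equality, so one would like to know how security degrades when the condition fails.

For classical $C$ this is easy. By Pinsker's inequality, a distribution with $I=I(X:Y|C)$ is within distance $O(\sqrt I)$ of an exact Markov chain with the same marginals on $XC$ and $YC$. For quantum $C$ the argument is unavailable, because states of small conditional mutual information can be far from all Markov chains [ILW08, CSW12]. This happens even when $X$ and $Y$ are classical, have almost full entropy, and $I$ is exponentially small (Proposition 3.3).

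Kasher and Kempe [KK12] began the study of two-source extractors against quantum side information, building on König and Terhal [KT08]. Arnon-Friedman, Portmann and Scholz [APS16] introduced the Markov model. They proved that every extractor is secure in it with error $O(\sqrt{2^m\varepsilon})$, and left relaxations of the model open. Miller, Sandfuchs and Ferradini [MSF25] rederived this reduction from a measured XOR-Lemma, and showed that the extractor of Dodis et al. [DEOR04] keeps its classical parameters. Both papers reach the Markov model through the direct-sum decomposition of [HJPW04], which requires $I=0$.

Inner-product-type extractors are also secure when the sources come from measurements on an entangled state [ABJO21, SFR25]. Together with approximate recoverability [FR15], such results suggest a route to trace-distance bounds for those particular functions when $I$ is small. They do not cover generic extractors. Without quantum side information, Ball, Goldreich and Malkin [BGM22] studied sources of bounded mutual information, for which one can hope to condense entropy but not to extract it.

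### 1.1 Overview of results

| Extractor | Dependence | Entropy surplus | Squared error | Source |
|---|---|---|---|---|
| any strong one | $I=0$ | $\log\frac1\varepsilon$ | $\frac34\,2^m\varepsilon$ | [APS16] |
| any | any $I$ | $g\ge12\log\frac{n_1}\varepsilon$ | $12\cdot2^m\varepsilon+10\sqrt{2^mI(n_1-k_1)/g}$ | Theorem 4.4 |
| Dodis et al. | $I=0$ | none | $\frac92\,2^{-\kappa/2}$ | [MSF25] |
| Dodis et al. | any $I$ | none | $2^{-\kappa/2}+I\ln2$ | Theorem 4.8 |

*Table 1: Security against quantum side information. Here $\kappa=k_1+k_2-n-r-m$, where $r$ is the rank parameter of Definition 3.4.*

The question we address is at what rate dependence can be traded for entropy. We give one answer for all extractors and a sharp one for a specific family.

**Theorem 1.1 (informal).** *Fix an output length $m$. Every two-source extractor with error $\varepsilon\ll2^{-m}$ tolerates a small constant amount of quantum conditional mutual information, provided both sources have an entropy surplus that is a constant fraction of $n_1-k_1$ and at least $12\log(n_1/\varepsilon)$.*

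The formal statement is Theorem 4.4. The tolerated constant depends on $m$, on the fraction and on the target error. It depends neither on the input lengths nor on the size of the adversary's memory.

The proof never constructs a nearby Markov chain. We first prove a version of the measured XOR-Lemma that holds for dependent sources. It says that if the output is far from uniform, then two consecutive samples of $Y$ drawn from $C$ collide too often under $\mathrm{Ext}(X,\cdot)$. It also says that drawing them disturbs the correlation between $X$ and $C$ only by $O(I)$. We then draw samples many times, and show that the classical extractor property forbids a persistent excess of collisions. The entropy surplus pays for the accumulated disturbance.

Several ingredients come from earlier work. The collision test underlies [KT08, APS16, MSF25]. Repeated recovery was used by Li and Winter [LW18] to build extensions of a state. Tilted transfer operators are standard in large-deviation bounds for Markov chains [Gil98]. The counting that yields a strong extractor from a weak one is due to Barak (see [Rao07]).

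**Theorem 1.2 (informal).** *Above its usual entropy threshold, the extractor of Dodis et al. loses at most two bits of output entropy per bit of conditional mutual information, up to an exponentially small term. No smaller factor holds for the whole family.*

The formal statements are Theorem 4.8 and Proposition 4.9. They remain informative when $I$ is much larger than one.

### 1.2 Organization of the paper

Section 2 fixes notation and lists the inequalities we cite. Section 3 defines the security model. Section 4 proves the security theorems, and Section 5 discusses what remains open. The appendices contain two examples.

## 2 Preliminaries

**Notation.** All systems are finite-dimensional. Entropies and $\log$ are in base 2.

| Notation | Description |
|---|---|
| $\rho_{XYC}=\sum_{x,y}[x]\otimes[y]\otimes\rho_{xy}$ | ccq-state, with $x\in\{0,1\}^{n_1}$ and $y\in\mathcal Y=\{0,1\}^{n_2}$ |
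| $Z=\mathrm{Ext}(X,Y)$, $M=2^m$ | the $m$-bit output and its alphabet size |
| $a_x=\sum_y\rho_{xy}$, $\ b_y=\sum_x\rho_{xy}$ | subnormalized states of $C$ given $x$, or given $y$ |
| $c_{xz}=\sum_{y:\mathrm{Ext}(x,y)=z}\rho_{xy}$ | subnormalized state of $C$ given $x$ and $z$ |
| $\rho=\sum_xa_x=\sum_yb_y$ | the marginal on $C$ |
| $\omega$ | a maximally mixed state |
| $\langle A,B\rangle=\mathrm{tr}[A^\dagger B]$ | Hilbert–Schmidt inner product, with norm $\lVert\cdot\rVert_2$ |

We use two elementary facts throughout. The square root is operator monotone. Also, $0\le A\le A'$ and $0\le B\le B'$ imply $0\le\langle A,B\rangle\le\langle A',B'\rangle$, and in particular $\|A\|_2\le\|A'\|_2$.

### 2.1 Distance measures and entropies

The trace distance is $\delta(\sigma,\tau)=\frac12\|\sigma-\tau\|_1$. We write
$$I=H(XC)+H(YC)-H(C)-H(XYC),\qquad \Gamma=m-H(Z|XC).$$
The entropy gap $\Gamma$ is the relative entropy of $\rho_{ZXC}$ with respect to $\omega_Z\otimes\rho_{XC}$. Pinsker's inequality therefore gives
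$$\delta(\rho_{ZXC},\omega_Z\otimes\rho_{XC})^2\le\tfrac12\,\Gamma\ln2. \tag{1}$$

We have $H_{\min}(X|C)\ge k$ if and only if some state $\sigma$ satisfies $a_x\le2^{-k}\sigma$ for all $x$. In that case
$$\sum_x\mathrm{tr}[a_x\rho^{-1/2}a_x\rho^{-1/2}]\le2^{-k}\sum_x\mathrm{tr}[\sigma\rho^{-1/2}a_x\rho^{-1/2}]\le2^{-k}. \tag{2}$$

### 2.2 Trace inequalities

By Lieb's theorem [Lie73], $A\mapsto\mathrm{tr}[\sqrt A\,J\sqrt A\,J^\dagger]$ is concave on positive operators, for every $J$. It is also homogeneous of degree one, and hence superadditive. Summing over Kraus operators gives the following.

**Lemma 2.1.** *Let $\Phi$ be completely positive, let $A_i\ge0$, and put $A=\sum_iA_i$. Then*
$$\sum_i\langle\sqrt{A_i},\Phi(\sqrt{A_i})\rangle\le\langle\sqrt A,\Phi(\sqrt A)\rangle .$$

From now on $w=1+i\theta$, and $\mathbb E_\theta$ is the average over $\theta\in\mathbb R$ with the even probability density $\frac\pi2(\cosh\pi\theta+1)^{-1}$.

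**Lemma 2.2.** *For a state $\tau$ and Hermitian operators $G_1,\dots,G_\ell$,*
$$2^{H(\tau)}\exp\Big(\sum_j\mathrm{tr}[\tau G_j]\Big)\le\mathrm{tr}\exp\Big(\sum_jG_j\Big)\le\mathbb E_\theta\Big\|\prod_j e^{wG_j/2}\Big\|_2^2 .$$

The first inequality is the Gibbs variational principle. The second is the multivariate Golden–Thompson inequality [SBT17, Corollary 3.3] with $p=2$, followed by Jensen's inequality.

## 3 Security model and the Dodis extractor

### 3.1 No side information

**Definition 3.1.** Let $k_1,k_2\ge0$. A function $\mathrm{Ext}:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ is a $(k_1,k_2,\varepsilon)$ *two-source extractor* if $\mathrm{Ext}(X,Y)$ is $\varepsilon$-close to uniform for all independent $X,Y$ with $H_{\min}(X)\ge k_1$ and $H_{\min}(Y)\ge k_2$.

Our generic theorem assumes only this weak, classical property.

### 3.2 Side information in the approximate Markov model

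**Definition 3.2.** The *$X$-strong error* of $\mathrm{Ext}$ on a ccq-state $\rho_{XYC}$ is $\delta(\rho_{ZXC},\omega_Z\otimes\rho_{XC})$. The $Y$-strong error is defined symmetrically.

In the *approximate Markov model* we want to bound this error given lower bounds on $H_{\min}(X|C)$ and $H_{\min}(Y|C)$ and an upper bound on $I$. The case $I=0$ is the model of [APS16]. The next statement, proved in Appendix A, shows that one cannot simply replace the state by a nearby Markov chain.

**Proposition 3.3.** *For every $n\ge3$ there is a ccq-state with $n$-bit sources, both conditional min-entropies at least $n-1$, and $I\le2^{3-n}$, whose trace distance from every Markov chain $X\leftrightarrow C\leftrightarrow Y$ on the same systems exceeds $0.036$.*

### 3.3 The Dodis extractor family

**Definition 3.4 ([DEOR04]).** Let $A_1,\dots,A_m$ be $n\times n$ matrices over $\mathbb F_2$. Assume that $A_s=\sum_is_iA_i$ has rank at least $n-r$ for each nonzero $s\in\{0,1\}^m$. Set
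$$\mathrm{deor}(x,y)=\big((A_1x)\cdot y,\dots,(A_mx)\cdot y\big).$$

Thus $s\cdot\mathrm{deor}(x,y)=(A_sx)\cdot y$.

## 4 Security of two-source extractors

Both theorems start from Proposition 4.2, which applies Lemma 2.2 to one sum of operators arranged in two ways. The first arrangement leads to the XOR-Lemma of Section 4.2 and the generic theorem of Section 4.3. The second is used for the Dodis extractor in Section 4.4.

In the intermediate statements of this section we assume that every $\rho_{xy}$ is positive definite. This suffices for the theorems. Mixing $\rho_{XYC}$ with a small multiple of $\omega_{XYC}$ does not decrease either min-entropy, and the conclusions are continuous in the state.

### 4.1 Preparations

#### 4.1.1 Sampling a source from the side information

Define
$$\Lambda_y^\theta=\rho^{-w/2}\,b_y\,\rho^{-\bar w/2},\qquad J_y^\theta=\rho^{-w/4}\,b_y^{w/2}\,\rho^{-w/4},$$
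$$T_y(A)=\mathbb E_\theta\,J_y^\theta A\,(J_y^\theta)^\dagger,\qquad T=\sum_yT_y .$$
For each $\theta$, the operators $\Lambda_y^\theta$ form a POVM, a rotated pretty good measurement for $Y$. The maps $T_y$ are a symmetrized form of a recovery instrument, and they play the role of drawing the sample $y$ from $C$. We regard them as operators on the real Hilbert space of Hermitian operators on $C$.

**Lemma 4.1.**

1. *Each $T_y$ is completely positive and self-adjoint.*
2. *$T_y(\sqrt\rho)=\mathbb E_\theta\,\rho^{-w/4}b_y\rho^{-\bar w/4}$, and hence $T(\sqrt\rho)=\sqrt\rho$.*
3. *If a positive, self-adjoint map $\Phi$ satisfies $\Phi(\sqrt\rho)\le t\sqrt\rho$, then $\|\Phi\|\le t$. In particular $\|T\|\le1$.*

*Proof.* Complete positivity is clear. Self-adjointness holds because $(J^\theta_y)^\dagger=J_y^{-\theta}$ and the density of $\theta$ is even. Item 2 follows from $w+\bar w=2$.

For item 3, let $\Phi(A)=\lambda A$ with $A\ne0$ Hermitian. Let $c>0$ be minimal such that $\pm A\le c\sqrt\rho$. Applying $\Phi$ gives $\pm\lambda A\le ct\sqrt\rho$, so $|\lambda|\le t$ by minimality. ∎

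#### 4.1.2 A common starting point

**Proposition 4.2.** *For any function $\mathrm{Ext}$ with $m\ge0$ output bits, and with $z=\mathrm{Ext}(x,y)$ inside the sums,*
$$2^{\Gamma/2-I}\le\sqrt M\sum_{x,y}\big\langle\sqrt{c_{xz}},T_y(\sqrt{a_x})\big\rangle, \tag{3}$$
$$2^{\Gamma/2-I}\le\sqrt M\ \mathbb E_\theta\sum_{x,y}\mathrm{tr}\big[a_x^{\bar w/4}\sqrt{c_{xz}}\,a_x^{w/4}\,\Lambda^\theta_y\big]. \tag{4}$$

*Proof.* We apply Lemma 2.2 to $\tau=\rho_{XYC}$, with operators $G_j$ that are block diagonal in $(x,y)$. For (3), their blocks are, in order,
$$\tfrac12\ln c_{xz},\quad-\tfrac12\ln\rho,\quad\ln b_y,\quad-\tfrac12\ln\rho,\quad\tfrac12\ln a_x .$$
For (4), they are
$$\tfrac12\ln c_{xz},\quad\tfrac12\ln a_x,\quad-\ln\rho,\quad\ln b_y .$$
In both cases the logarithm of the left side of Lemma 2.2 equals
$$H(XYC)-\tfrac12H(ZXC)-\tfrac12H(XC)-H(YC)+H(C)=-I-\tfrac12H(Z|XC),$$
which is $\Gamma/2-I-m/2$.

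The blocks of the two products are $c_{xz}^{w/4}J_y^\theta a_x^{w/4}$ and $c_{xz}^{w/4}a_x^{w/4}\rho^{-w/2}b_y^{w/2}$. Their squared norms, averaged over $\theta$, give the sums in (3) and (4). ∎

### 4.2 A measured XOR-Lemma for dependent sources

We work in the Hilbert space of tuples of Hermitian operators indexed by $x$. Put $v_x=\sqrt{a_x}$, so that $v=(v_x)_x$ is a unit vector. The map $T$ acts on each component. Define $K=\bigoplus_xK_x$ by
$$K_x=M\sum_zT_{xz}^2,\qquad T_{xz}=\sum_{y:\mathrm{Ext}(x,y)=z}T_y .$$
Thus $K_x$ draws two samples and keeps them, with weight $M$, if they collide under $\mathrm{Ext}(x,\cdot)$. Since $K_x(\sqrt\rho)\le MT^2(\sqrt\rho)=M\sqrt\rho$, Lemma 4.1 gives $\|K\|\le M$.

**Lemma 4.3.** *We have $\langle v,Kv\rangle\ge2^{\Gamma-2I}$ and $\langle v,T^2v\rangle\ge2^{-2I}$.*

*Proof.* The right side of (3) is $\sqrt M\sum_{x,z}\langle\sqrt{c_{xz}},T_{xz}v_x\rangle$. Since $\sum_{x,z}\|\sqrt{c_{xz}}\|_2^2=1$, the Cauchy–Schwarz inequality bounds it by $\langle v,Kv\rangle^{1/2}$. The second claim is the first one applied to the function with $m=0$ output bits. ∎

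By Parseval's identity, the first inequality can be written as
$$\Gamma\le2I+\log\sum_{s\in\{0,1\}^m}\sum_x\Big\|\sum_y(-1)^{s\cdot\mathrm{Ext}(x,y)}T_yv_x\Big\|_2^2 .$$
As in the measured XOR-Lemma of [MSF25], the output is controlled by its parities after a measurement of the side information. The sum involves only the marginals $\rho_{XC}$ and $\rho_{YC}$. The joint state enters through the term $2I$ alone.

### 4.3 Security of generic extractors

**Theorem 4.4.** *Let $\mathrm{Ext}$ be a $(k_1,k_2,\varepsilon)$ two-source extractor with $m\ge1$ output bits and $0<\varepsilon<1$. Let $g\ge12\log(n_1/\varepsilon)$. Every ccq-state with*
$$H_{\min}(X|C)\ge k_1+g\quad\text{and}\quad H_{\min}(Y|C)\ge k_2+g$$
*satisfies*
$$\delta(\rho_{ZXC},\omega_Z\otimes\rho_{XC})^2\le12\cdot2^m\varepsilon+10\sqrt{2^m\,\frac{n_1-k_1}{g}\;I(X:Y|C)}\,.$$

Exchanging the two sources gives the corresponding statement for the $Y$-strong error.

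Assume the hypotheses of the theorem, and put $\Delta=n_1-k_1$. Then $g\le\Delta\le n_1$. Fix states $\sigma$ and $\tau$ with
$$a_x\le2^{-k_1-g}\sigma,\qquad b_y\le2^{-k_2-g}\tau .$$
For the next two lemmas, fix a number $\nu$ with $8M\varepsilon\le\nu\le1$, and set
$$L=\frac{4M\Delta\ln2}{\nu},\qquad\eta=\frac{g\nu}{20M\Delta}\in(0,1).$$
The existence of $\nu$ forces $\varepsilon\le1/16$, so $\Delta\ge g\ge48$.

For a string $u=(u_1,\dots,u_\ell)$ over $\mathcal Y$, write $T_u=T_{u_\ell}\cdots T_{u_1}$. A *history of $j$ rounds* is a string $h=(y_1,y_1',\dots,y_j,y_j')$. Its score with respect to $x$ is
$$S(x,h)=\sum_{i=1}^j\xi_i,\qquad\xi_i=M\cdot\mathbf 1\big[\mathrm{Ext}(x,y_i)=\mathrm{Ext}(x,y_i')\big]-1 .$$
The first lemma shows that high scores are rare. It is the only place where we use the extractor property.

**Lemma 4.5.** *For $j\ge1$, let $E_j(x)$ be the set of histories of $j$ rounds with $S(x,h)>\nu j+L$. Then*
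$$\sum_x\Big\|\sum_{h\in E_j(x)}T_hv_x\Big\|_2^2\le\frac{9M^2}{\nu}\,2^{-g}.$$

*Proof.* For histories $h$ of $j$ rounds, put
$$p(x,h)=\langle v_x,T^{2j}T_hv_x\rangle\ge0,$$
and regard $p$ as a measure on pairs $(x,h)$. We have $0\le\sum_{h\in E_j(x)}T_hv_x\le T^{2j}v_x$, and $T$ is self-adjoint. Hence the left side of the claim is at most $p[S>\nu j+L]$.

*Step 1: comparison with measures that do not involve $x$.* Define
$$q(u)=\langle\sqrt\rho,T_u\sqrt\rho\rangle,\qquad q'(h)=\langle\sqrt\sigma,T^{2j}T_h\sqrt\sigma\rangle .$$
By Lemma 4.1, $\sum_yq(uy)=q(u)$, and $q$ equals 1 on the empty string. So $q$ is the law of a classical random process with values in $\mathcal Y$. We claim that
$$\sum_xp(x,h)\le q(h), \tag{5}$$
$$p(x,h)\le2^{-k_1-g}q'(h)\quad\text{and}\quad\sum_hq'(h)\le1, \tag{6}$$
$$\sum_{u\in\mathcal Y^\ell}\max_yq(uy)\le2^{-k_2-g}\quad\text{for every }\ell. \tag{7}$$

Inequality (5) is Lemma 2.1 for the map $T^{2j}T_h$, together with $T\sqrt\rho=\sqrt\rho$. For (6), use $v_x\le2^{-(k_1+g)/2}\sqrt\sigma$ and $\sum_hq'(h)=\|T^{2j}\sqrt\sigma\|_2^2\le1$.

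For (7), put $\tilde\tau=\mathbb E_\theta\,\rho^{-w/4}\tau\rho^{-\bar w/4}$. Lemma 4.1 gives
$$q(uy)=\langle T_y\sqrt\rho,T_u\sqrt\rho\rangle\le2^{-k_2-g}\langle\tilde\tau,T_u\sqrt\rho\rangle .$$
The inner products on the right sum over $u$ to $\langle\tilde\tau,\sqrt\rho\rangle=1$.

*Step 2: few rounds are exceptional.* Let $u=(y_1,y_1',\dots,y_i)$ be the part of $h$ that precedes $y_i'$. Call round $i$ *exceptional for $x$* if
$$\Pr_{y'\sim q(\cdot|u)}\big[\mathrm{Ext}(x,y')=\mathrm{Ext}(x,y_i)\big]>\frac1M+\varepsilon .$$
This depends only on $x$ and $u$.

By (7), the prefixes $u$ for which $q(\cdot|u)$ has min-entropy below $k_2$ have $q$-probability at most $2^{-g}$. By (5), their $p$-measure is also at most $2^{-g}$.

Fix any other prefix $u$, and any output value $z$. Fewer than $2^{k_1}$ strings $x$ satisfy
$$\Pr_{y'\sim q(\cdot|u)}[\mathrm{Ext}(x,y')=z]>\frac1M+\varepsilon .$$
Otherwise the uniform distribution on these strings, together with $q(\cdot|u)$, would contradict Definition 3.1. So round $i$ is exceptional for at most $M2^{k_1}$ strings $x$. By (6), all such pairs $(x,h)$ together have $p$-measure at most $M2^{-g}$.

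Each round is therefore exceptional with $p$-measure at most $2M2^{-g}$. Let $R(x,h)$ count the exceptional rounds. Markov's inequality gives
$$p\Big[R>\frac{\nu j}{4M}\Big]\le\frac{8M^2}\nu\,2^{-g}. \tag{8}$$

*Step 3: the other rounds concentrate.* Let $S'(x,h)$ be the sum of $\xi_i$ over the rounds that are not exceptional. Since $\xi_i\le M$, the conditions $S>\nu j+L$ and $R\le\nu j/(4M)$ imply $S'>\frac34\nu j+L$.

Fix $x$, draw $h$ from $q$, and put $\lambda=\nu/(2M)$. We use $e^t-1\le t+t^2$ for $0\le t\le1$. In a round that is not exceptional,
$$\begin{aligned}\mathbb E_q\big[e^{\lambda\xi_i}\,\big|\,u\big]&\le\exp\Big(-\lambda+\big(\tfrac1M+\varepsilon\big)(e^{\nu/2}-1)\Big)\\&\le\exp\Big(\lambda\big[\tfrac\nu2+M\varepsilon(1+\tfrac\nu2)\big]\Big)\le e^{3\lambda\nu/4},\end{aligned}$$
where the last step uses $8M\varepsilon\le\nu\le1$. An exceptional round contributes a factor 1 to $e^{\lambda S'}$. Hence $\mathbb E_q\,e^{\lambda S'}\le e^{3\lambda\nu j/4}$, and for each $x$,
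$$q\big[S'>\tfrac34\nu j+L\big]\le e^{-\lambda L}=2^{-2\Delta}. \tag{9}$$

We now transfer (9) to $p$. The histories with $q'(h)>2^gq(h)$ have $q$-probability at most $2^{-g}$, and so $p$-measure at most $2^{-g}$ by (5). On all other histories, (6) gives $p(x,h)\le2^{-k_1}q(h)$. Summing (9) over the $2^{n_1}$ values of $x$ yields
$$p\big[S'>\tfrac34\nu j+L\big]\le2^{-g}+2^{\Delta}2^{-2\Delta}\le2\cdot2^{-g}.$$
Adding (8) and using $M^2/\nu\ge2$ proves the lemma. ∎

Next we tilt the sampling process slightly towards collisions. Define
$$W=(1-\eta)T^2+\eta K .$$
This operator is self-adjoint, and $\|W\|\le1+\eta M$. It may have large eigenvalues, but $v$ has little weight on them.

**Lemma 4.6.** *Let $\Pi$ project onto the eigenspaces of $W$ with eigenvalues above $e^{2\eta\nu}$. Then $M\|\Pi v\|^2\le\nu$.*

*Proof.* The block of $W$ at $x$ is $W_x=\sum_{y_1,y_1'}(1+\eta\xi_1)T_{y_1'}T_{y_1}$. Therefore
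$$W_x^j=\sum_hf(x,h)\,T_h,\qquad f(x,h)=\prod_{i=1}^j(1+\eta\xi_i)\in\big[0,e^{\eta S(x,h)}\big],$$
where $h$ runs over histories of $j$ rounds.

Say that a history *stops at round $j$* if $j$ is the first round after which its score exceeds $\nu j+L$. Define vectors $e_j$ and $r_t$ as follows. The component of $e_j$ at $x$ is the sum of $f(x,h)T_hv_x$ over the histories of $j$ rounds that stop at round $j$. The component of $r_t$ at $x$ is the same sum over the histories of $t$ rounds that have not stopped. Sorting histories by their stopping round gives
$$W^tv=r_t+\sum_{j=1}^tW^{t-j}e_j . \tag{10}$$

A history that stops at round $j$ lies in $E_j(x)$ and has score at most $\nu j+L+M$. All the operators $T_hv_x$ are positive. Hence Lemma 4.5 and $\|T\|\le1$ give
$$\|e_j\|\le e^{\eta(\nu j+L+M)}\sqrt{9M^22^{-g}/\nu},\qquad\|r_t\|\le e^{\eta(\nu t+L)} .$$

On the range of $\Pi$, the operator $W$ has an inverse of norm at most $e^{-2\eta\nu}$. Applying $W^{-t}\Pi$ to (10) yields
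$$\|\Pi v\|\le e^{-2\eta\nu t}\|r_t\|+\sum_{j=1}^te^{-2\eta\nu j}\|e_j\| .$$
The first term vanishes as $t\to\infty$. Since $\sum_{j\ge1}e^{-\eta\nu j}\le1/(\eta\nu)$, we obtain
$$\|\Pi v\|^2\le e^{2\eta(L+M)}\,\frac{9M^22^{-g}}{\eta^2\nu^3}.$$

Because $\Delta\ln2\ge1\ge\nu$, we have $L+M\le5M\Delta\ln2/\nu$, and so $e^{2\eta(L+M)}\le2^{g/2}$. Substituting $\eta$ gives
$$M\|\Pi v\|^2\le\frac{3600\,M^5\Delta^2\,2^{-g/2}}{g^2\nu^5}\le\frac{3600\,M^5\varepsilon^6}{\nu^5}\le\nu .$$
The second inequality uses $2^{-g/2}\le(\varepsilon/n_1)^6$ and $\Delta/g\le n_1$. The third uses $\varepsilon\le\nu/(8M)$. ∎

*Proof of Theorem 4.4.* Put $\zeta=\sqrt{M\Delta I/g}$ and $\nu=\max\{8M\varepsilon,3\zeta\}$. If $\nu>1$, the claimed bound exceeds 1 and there is nothing to prove. So assume $\nu\le1$.

Lemma 4.3 and the weighted inequality of arithmetic and geometric means give
$$\langle v,Wv\rangle\ge2^{-2I}(1-\eta+\eta2^\Gamma)\ge2^{\eta\Gamma-2I}.$$
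On the other hand, $\|W\|\le1+\eta M$ and Lemma 4.6 give
$$\langle v,Wv\rangle\le e^{2\eta\nu}+\eta M\|\Pi v\|^2\le e^{2\eta\nu}+\eta\nu\le e^{3\eta\nu}.$$
Taking logarithms and dividing by $\eta$, we find
$$\Gamma\ln2\le3\nu+\frac{2I\ln2}\eta=3\nu+\frac{40\,\zeta^2\ln2}{\nu}\le24M\varepsilon+\Big(9+\frac{40\ln2}3\Big)\zeta .$$
The last bracket is below 20, so (1) completes the proof. ∎

Any classical construction can be inserted into Theorem 4.4. We give one example.

**Corollary 4.7.** *For every $\alpha\in(0,1]$ there is $c>0$ such that, for all large $n$ and all $1\le m\le cn$, some polynomial-time function of two $n$-bit inputs with $m$ output bits has the following property. On every ccq-state whose two conditional min-entropies are at least $\alpha n$, its squared $X$-strong and $Y$-strong errors are at most*
$$12\cdot2^{m-cn}+18\sqrt{2^mI/\alpha}.$$

*Proof.* Put $k=\lceil\alpha n/2\rceil$. For every sufficiently small constant $c>0$ and all large $n$, Li [Li26, Theorem 1.5] gives an explicit $(k,k,2^{-cn})$ extractor with $2k-O(cn+1)$ output bits. Keep $m$ of them. Apply Theorem 4.4 with $g=\alpha n/3$, which is at least $12(cn+\log n)$ for small $c$ and large $n$. ∎

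Longer outputs can be obtained by the usual composition, as in [KK12]. A string $Z$ with small $X$-strong error can seed a quantum-proof seeded extractor applied to $X$, and the two errors add. With seeds of length $O(\log n)$, as in [DPVR12], a sufficiently small inverse-polynomial bound on $I$ is enough.

### 4.4 Security of the Dodis extractor

For this family no iteration is needed.

**Theorem 4.8.** *Let $Z=\mathrm{deor}(X,Y)$, and put $\kappa=k_1+k_2-n-r-m$. Every ccq-state with $H_{\min}(X|C)\ge k_1$ and $H_{\min}(Y|C)\ge k_2$ satisfies*
$$H(Z|XC)\ge m-2\,I(X:Y|C)-2\log\big(1+2^{-\kappa/2}\big).$$
*In particular, the squared $X$-strong error is at most $2^{-\kappa/2}+I\ln2$.*

The proof combines (4) with the Fourier argument of [MSF25] and a weighted Cauchy–Schwarz step like that of [SFR25].

*Proof.* Fix $\theta$, and define
$$N_{xz}=a_x^{\bar w/4}\sqrt{c_{xz}}\,a_x^{w/4},\qquad F_{xz}=\sum_{y:\mathrm{deor}(x,y)=z}\Lambda_y^\theta-\frac{\mathbb 1}M .$$
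The right side of (4) is the average over $\theta$ of
$$\frac1{\sqrt M}\sum_{x,z}\langle\sqrt{c_{xz}},\sqrt{a_x}\rangle+\sqrt M\sum_{x,z}\mathrm{tr}[N_{xz}F_{xz}] .$$
By Cauchy–Schwarz, the first term is at most 1 and the second is at most $\sqrt{PQ}$, where
$$P=\sum_{x,z}\|\rho^{-1/4}N_{xz}\rho^{-1/4}\|_2^2,\qquad Q=M\sum_{x,z}\|\rho^{1/4}F_{xz}\rho^{1/4}\|_2^2 .$$

To bound $P$, put $R_x=a_x^{w/4}\rho^{-1/2}a_x^{\bar w/4}$, which is Hermitian. Since $\sum_zc_{xz}=a_x$, Lemma 2.1 and (2) give
$$\begin{aligned}P&=\sum_{x,z}\mathrm{tr}[\sqrt{c_{xz}}R_x\sqrt{c_{xz}}R_x]\le\sum_x\mathrm{tr}[\sqrt{a_x}R_x\sqrt{a_x}R_x]\\&=\sum_x\mathrm{tr}[a_x\rho^{-1/2}a_x\rho^{-1/2}]\le2^{-k_1}.\end{aligned}$$

To bound $Q$, put $B_y=\rho^{1/4}\Lambda_y^\theta\rho^{1/4}$. This is a unitary conjugate of $\rho^{-1/4}b_y\rho^{-1/4}$, so $\sum_y\|B_y\|_2^2\le2^{-k_2}$ by (2). We apply Parseval's identity in $z$. The term $s=0$ vanishes because $\sum_zF_{xz}=0$, and we get
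$$Q=\sum_{s\ne0}\sum_x\Big\|\sum_y(-1)^{(A_sx)\cdot y}B_y\Big\|_2^2 .$$
The map $x\mapsto A_sx$ is at most $2^r$-to-one. A second use of Parseval's identity therefore gives
$$Q\le M\,2^r\,2^n\sum_y\|B_y\|_2^2\le2^{m+r+n-k_2}.$$

Altogether $2^{\Gamma/2-I}\le1+2^{-\kappa/2}$, which is the entropy bound. The bound on the error follows from (1) and $\ln(1+t)\le t$. ∎

At $I=0$ this matches the Markov-model bound of [MSF25] up to a constant factor. For $\kappa\ge0$ and arbitrary $I$, the output has entropy at least $m-2I-2$, even given one source and the quantum side information. Appendix B shows that this rate is sharp.

**Proposition 4.9.** *There are no constant $c<2$ and function $\varphi:\mathbb R\to\mathbb R$ such that $\Gamma\le cI+\varphi(\kappa)$ holds for all extractors of Definition 3.4 and all sources. This is so even for $r=0$ and without side information.*

## 5 Conclusion

We have shown that two-source extraction against quantum side information does not depend on the exact structure of quantum Markov chains. Every extractor with sufficiently small error tolerates some conditional mutual information, in an amount set by its output length and the relative entropy surplus of the sources. For the Dodis family, the worst-case price is two bits of output entropy per bit of dependence.

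We have not shown that the generic bound is optimal, and two questions remain.

The first concerns the factor $2^m$ that multiplies $I$ in Theorem 4.4. Because of it, constant dependence allows only constant output length. The factor is absent for classical side information and for the Dodis extractor. We do not know whether it can be removed in general.

The second concerns the ratio $(n_1-k_1)/g$ and the exponent. For fixed $m$ and fixed ratio, our error grows as $I^{1/4}$. No function can do better than order $I^{1/2}$. To see this, mix the uniform distribution, with weight $t$, with its restriction to the more likely value of the first output bit. The sources lose at most one bit of min-entropy and have $I\le t^2/\ln2$, while the error is at least $t/2$. It is open whether quantum side information can force an error above order $I^{1/2}$, or a surplus that grows with $n_1-k_1$.

## Appendix A. Proof of Proposition 3.3

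Let $C$ consist of $N=2^{n-2}$ qubits. Put $X=(j,\beta,u)$ and $Y=(j',\beta',u')$. Here $(j,j')$ is a uniform pair of distinct positions, and the other four entries are independent uniform bits. Qubit $j$ encodes $u$ in the computational or the Hadamard basis, according to $\beta$. Qubit $j'$ encodes $u'$ according to $\beta'$. The remaining qubits are maximally mixed.

Both $a_x$ and $b_y$ are at most $\omega_C/(2N)$, so both min-entropies are at least $n-1$. Moreover,
$$H(C)=N,\qquad H(XC)=H(YC)=\log N+N+1,$$
$$H(XYC)=\log\big(N(N-1)\big)+N+2 .$$
Hence $I=\log\frac N{N-1}\le\frac2N=2^{3-n}$.

Let $\sigma_{XYC}$ be a Markov chain at distance $d$ from $\rho_{XYC}$. By [HJPW04], $C$ decomposes as $\bigoplus_tC_1^t\otimes C_2^t$, with
$$\sigma_{XYC}=\bigoplus_tP(t)\,\sigma^t_{XC_1^t}\otimes\sigma^t_{YC_2^t}.$$
Define a channel from $C$ to two copies $C'C''$ as follows. Measure $t$, send $C_1^t$ to $C'$ and $C_2^t$ to $C''$, and fill each missing factor with its marginal under $\sigma^t$. Applied to $\sigma$, this channel reproduces $\sigma_{XC}$ on $XC'$ and $\sigma_{YC}$ on $YC''$. Applied to $\rho_{XYC}$, it therefore reproduces $\rho_{XC}$ and $\rho_{YC}$ up to distance $2d$ each.

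The states $\rho_{XC}$ and $\rho_{YC}$ coincide up to the name of the classical register. So when the channel acts on $\rho_{XC}$, both $XC'$ and $XC''$ are $2d$-close to $\rho_{XC}$. Two parties who hold $C'$ and $C''$ and are then told $(j,\beta)$ can both recover $u$ with probability at least $1-4d$.

For each $j$, this is a strategy for the BB84 monogamy game, in which one encoded qubit is split between two parties before its basis is announced. The probability that both guess the bit in that game is at most $\frac12+\frac1{2\sqrt2}$ [TFKW13]. Thus $d\ge\frac18\big(1-\frac1{\sqrt2}\big)>0.036$. ∎

## Appendix B. Proof of Proposition 4.9

Let $q=2^\ell$ and $\mathbb F=\mathbb F_{q^2}$. Identify $\mathbb F^3$ linearly with $\{0,1\}^n$, where $n=6\ell$. Let $m=2\ell$, and let the output be
$$x_1y_1+x_2y_2+x_3y_3\in\mathbb F,$$
written in a basis over $\mathbb F_2$. Every nonzero parity of the output has the form $\mathrm{Tr}_{\mathbb F/\mathbb F_2}(\lambda\sum_ix_iy_i)$ with $\lambda\ne0$. This bilinear form is nondegenerate, so the function is an instance of Definition 3.4 with $r=0$.

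Let $V$ be the set of nonzero $\mathbb F$-multiples of nonzero vectors in $\mathbb F_q^3$. Then
$$|V|=(q^2-1)(q^2+q+1)\ge q^4 .$$
Choose $(X,Y)$ uniformly among the pairs in $V\times V$ with output zero. In the projective plane over $\mathbb F_q$, each point lies on $q+1$ of the $q^2+q+1$ lines. Hence $X$ and $Y$ are each uniform on $V$, and
$$I=\log\frac{q^2+q+1}{q+1}\le\ell+1 .$$

We may take $k_1=k_2=4\ell$, which gives $\kappa=0$. The output is constant, so $\Gamma=2\ell$. For $0\le c<2$, the inequality $2\ell\le c(\ell+1)+\varphi(0)$ fails once $\ell$ is large, and this rules out negative $c$ as well. ∎
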